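# What a Self-Interested Agent Cannot Withhold: The Trade-off between Regret and Leakage in Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive collaborative machine learning, an agent learns which part of its data to share by privately scoring the models that an arbiter returns. We determine how much its choices must disclose about those private scores. For $K$ choices, $T$ rounds and regret $R$, the smallest possible leakage is $\tilde\Theta(\min\{\sqrt{KT},\,KT^2/R^2\})$ bits. On the agent side, we give a bandit algorithm with regret $2\sqrt{KT\log K}$ that leaks $\tilde O(\sqrt{KT})$ bits to any adaptive arbiter. Softmax policy gradient leaks $\tilde\Omega(T^{2/3})$ bits already for $K=2$. On the arbiter side, one efficient procedure extracts the matching number of bits from every no-regret agent. It needs no payments, no resets of the learner and no knowledge of the agent's algorithm. The procedure also answers adaptively chosen queries. Consequently, when the score depends only on the model and the regret is $\tilde O(\sqrt T)$, the arbiter can drive the squared gradient norm of the agent's private objective to $\tilde O(T^{-1/3})$, however biased the shared data are.

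## 1. Introduction

Collaborative machine learning (CML) lets several organizations pool data and rewards each of them with a model (Sim et al., 2020). Vijayan & Low (2024) proposed an online version for self-interested agents. In every round, an agent splits its data into partitions and shares one with an arbiter. It scores the returned model with a private evaluation function on unshared data, and updates its sharing policy by policy gradient.

The appeal of this design is that the agent controls what it discloses. A hospital can keep its rarest cases for validation, and a bank can keep its fraud criteria to itself. The same control is the arbiter's main difficulty. To prove convergence for the true loss, Vijayan & Low assume that their learned weights remove the selection bias exactly.

Both matters turn on one question. The arbiter chooses the models, the private scores drive the policy, and the arbiter sees which partition is shared. *How much of what the agent withholds must pass through this loop?* We answer the question up to logarithmic factors for all agents that learn, in the sense of having low regret. The answer is a statement about adversarial bandits in general:

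$$\text{optimal leakage}=\tilde\Theta\Big(\min\Big\{\sqrt{KT},\ \frac{KT^2}{R^2}\Big\}\Big).$$

In particular, accepting more regret buys essentially no secrecy until $R$ reaches $K^{1/4}T^{3/4}$.

The agent component keeps a fast policy and a slow policy, and occasionally averages them. Apart from the slow policy itself, information escapes only when the two differ. Averaging turns this difference into a gain in cumulative score, and the gain pays for a smaller step size.

The arbiter component must overcome negative regret. An agent that responds correctly to one probe earns credit, which it can spend on ignoring the next. We combine a bonus that removes this credit with a slowly moving target for the agent's choice frequencies. The agent can then keep its regret low only by steering the bonuses to its true scores.

**Related work**

The closest work is that of Zhang et al. (2025a). They learn one utility vector from any no-regret agent by running projected gradient descent on payments, and our bonus update builds on this idea. They identify negative regret as the obstacle to asking several questions. They avoid it by assuming a separate regret guarantee for each signal that the principal sends. Yorulmaz & Başar (2026) likewise give the learner a fresh context for each test. We use only one regret guarantee over the whole horizon.

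Under such a guarantee, Brown et al. (2023) simulate best-response queries in a number of rounds exponential in the number of queries, and show that some games require exponential time. Zhang et al. (2025b) prove a related impossibility result. Our arbiter escapes these bounds because it can assign any model to any action and knows one model that is better than another.

Differentially private online learning (Asi et al., 2023; 2025) protects the loss of a single round, whereas our secret may affect every round. Bongole et al. (2026) study mutual-information constraints in stochastic problems. Our $T^2/R^2$ term is an information analogue of the switching bound of Chen et al. (2020), and is attained by standard batching (Arora et al., 2012). Our lower bound is a reconstruction attack in the sense of Dinur & Nissim (2003).

Our contributions are the following. (i) *Optimal leakage:* we prove upper and lower bounds that match in $K$, $T$ and $R$ up to logarithms. (ii) *Queries without resets:* we obtain answers to polynomially many adaptive queries from any no-regret agent. (iii) *A separation:* the policy gradient agent of Vijayan & Low leaks polynomially more than necessary. (iv) *Closed-loop convergence:* the arbiter finds approximate stationary points of a private objective with no assumption on the shared data.

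## 2. Preliminaries

We consider one agent, since the arbiter can treat each agent separately. Let $S=\{1,\dots,K\}$ index its partitions, with $K\ge2$ and $T\ge\max\{K,4\}$. We write $\mathcal P$ for the probability simplex on $S$ and $\mathbf 1_s$ for the $s$-th unit vector. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c_0,c_1,c_2,C$ denote positive absolute constants.

In round $t$, the arbiter prepares a possibly random model for each partition. The agent draws $s_t\in S$ from a distribution determined by its past observations and private coins. It receives the corresponding model and observes its score $\ell_t(s_t)\in[0,1]$, where lower is better. The arbiter sees $s_t$ but not the score. More generally, an *environment* is any randomized process that generates $\ell_t\in[0,1]^K$, and anything else shown to the agent, from the past.

**Definition 2.1 (Regret).** An agent has regret at most $R$ if, for every environment and every $s\in S$,
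$$\mathbb E\sum_{t=1}^T\big(\ell_t(s_t)-\ell_t(s)\big)\le R.$$

This is the usual pseudo-regret against adaptive environments. We assume no high-probability or interval guarantee.

**Definition 2.2 (Leakage).** The leakage of an agent is the supremum of the mutual information $I(X;s_1,\dots,s_T\mid U)$. The supremum is over pairs $(X,U)$ independent of the agent's coins and over environments that may depend on $(X,U)$. We let $\mathrm{Leak}^*(K,T,R)$ be the infimum of the leakage over agents with regret at most $R$.

Here $X$ is the secret and $U$ is side information. For example, $U$ may contain the arbiter's coins and all shareable data.

Our main results for the arbiter use two assumptions. The results for the agent use neither.

**Assumption 2.3.** There is a function $F$ with values in $[0,1]$ such that, given the past, a model $\theta$ has expected score $F(\theta)$ whichever partition is shared.

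For example, this holds if the agent fine-tunes and validates on data set aside before partitioning. If it scores the received model by its loss on fresh samples from the true distribution, then $F$ is the true expected loss. Theorem 4.8 treats scores that depend on the partition.

**Assumption 2.4.** The arbiter has two reference models with $F(\theta^-)-F(\theta^+)=g$ for a known $g>0$.

For example, $\theta^+$ may be any useful model and $\theta^-$ a heavily perturbed copy. A lower bound on the gap is enough. If the true gap is $g'\ge g$, the same proofs apply to the rescaled function $(g/g')F$.

## 3. Disclosure in the Batch Online CML Framework

### 3.1. Agents

For $\nu\in\mathbb R^K$, let $\Phi(\nu)=\log\sum_se^{\nu(s)}$, and let $\pi_\nu(s)=e^{\nu(s)-\Phi(\nu)}$ be the softmax policy. The agent of Vijayan & Low (2024), started at $\nu=0$, uses the update
$$\nu\leftarrow\nu-b\,\ell_t(s_t)\,(\mathbf 1_{s_t}-\pi_\nu),\qquad b=1/\sqrt T.\tag{1}$$

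Algorithm 1 replaces it. The score estimates are those of EXP3 (Auer et al., 2002), and the fast and slow parameters resemble those of the Lookahead optimizer (Zhang et al., 2019). The counter $\Gamma$ records the gain from averaging.

**Algorithm 1: Discreet-Agent**

1. Set $\nu=\bar\nu=0$, $\Gamma=0$, $b=b_0:=2\sqrt{\log K/(KT)}$ and $\gamma=\sqrt{\log K\log T/(KT)}$.
2. For $t=1,\dots,T$:
   - Draw $s_t\sim p_t:=\pi_\nu$ and set $\hat\ell_t=\ell_t(s_t)\mathbf 1_{s_t}/p_t(s_t)$.
   - Set $\nu\leftarrow\nu-b\hat\ell_t$, and then $D_t=\Phi(\nu)+\Phi(\bar\nu)-2\Phi\big((\nu+\bar\nu)/2\big)$.
   - Draw $\xi_t\sim\mathrm{Bernoulli}(\gamma)$. If $\xi_t=1$, add $D_t$ to $\Gamma$ and replace both $\nu$ and $\bar\nu$ by their average.
   - If $\Gamma\ge4\log K$, restart with $\nu=\bar\nu=0$, $\Gamma=0$ and $b\leftarrow b/2$.

### 3.2. Arbiter

The arbiter divides time into $M$ blocks. In block $j$ it poses a *query*, which is a list of models $\theta_{j,1},\dots,\theta_{j,K}$ that may depend on earlier blocks. It aims to estimate the centered scores
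$$y_j(k)=F(\theta_{j,k})-\frac1K\sum_{k'}F(\theta_{j,k'}).$$

Given a scale $V>0$ and a tolerance $\varepsilon\in(0,1)$, set
$$L=\Big\lfloor\frac TM\Big\rfloor,\quad \lambda=\frac g{2+g},\quad r=\min\{1,\sqrt V\},\quad \Lambda=2+\sqrt{2\log\frac{2K}\varepsilon},$$
$$\kappa=\frac1{\Lambda KL\sqrt V},\quad \eta=\frac12\sqrt{\frac{KV}T},\quad w_t=\kappa(L-t),\quad W=\sum_{t=1}^Lw_t.$$

**Algorithm 2: Probing-Arbiter**

1. Set $q_{1,1}=(1/K,\dots,1/K)$.
2. For $j=1,\dots,M$:
   - Choose the query. Then draw a uniform permutation $\sigma_j$ of $S$ and set $c_{j,1}=0$.
   - For $t=1,\dots,L$:
     - For each $s$, prepare $\theta_{j,\sigma_j(s)}$ with probability $\lambda$, and $\theta^\pm$ with probability $(1-\lambda)(1\pm c_{j,t}(s))/2$.
     - Observe the indicator vector $x_{j,t}$ of the agent's choice.
     - Set $c_{j,t+1}=\mathrm{clip}_{[-r,r]^K}\big(c_{j,t}-\eta(x_{j,t}-q_{j,t}+w_tc_{j,t})\big)$.
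     - Set $q_{j,t+1}=q_{j,t}-\kappa c_{j,t}$.
   - Let $q_{j+1,1}$ be the Euclidean projection of $q_{j,L+1}$ onto $\mathcal P$.
   - Output $\hat y_j(\sigma_j(s))=W^{-1}\sum_tw_tc_{j,t}(s)$ for each $s$.

Write $z_j(s)=y_j(\sigma_j(s))$. Since $(1-\lambda)g/2=\lambda$, the expected score of partition $s$ in round $(j,t)$ is
$$\lambda\big(z_j(s)-c_{j,t}(s)\big)+\text{a term that does not depend on }s.\tag{2}$$

Thus $c_{j,t}$ is a bonus paid in model quality. Its update holds the agent's choice frequencies near the target $q_{j,t}$, which in turn moves with velocity $-\kappa c_{j,t}$. The permutations make the cumulative values of the partitions a random walk. To keep up with this walk, the agent must move the target at the right velocity, and this forces $c_{j,t}\approx z_j$.

## 4. Leakage and Convergence Analysis

We state the results for the agent first. Their proofs are in Appendix A.1, and the remaining proofs are in Appendix A.2.

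**Theorem 4.1 (Agent).** Algorithm 1 has regret at most $2\sqrt{KT\log K}$ and leakage at most $C\sqrt{KT\log K}\,\log^{3/2}T$. Moreover, for $2\sqrt{KT\log K}\le R\le T$, some agent has regret at most $R$ and leakage at most $CK(T/R)^2\log K\log T$.

**Proposition 4.2 (Policy gradient).** For $K=2$, the agent (1) has regret at most $\frac12\sqrt T\,\big(5+\log(1+4\sqrt T)\big)$ and leakage $\Omega(T^{2/3}/\log^{1/3}T)$.

**Theorem 4.3 (Arbiter).** Let Assumptions 2.3 and 2.4 hold, let the agent have regret at most $R$, and let $1\le M\le\sqrt T$. Let $\tau$ be the largest $n\in\{0,\dots,M\}$ with $\sum_{j\le n}\|y_j\|_\infty^2\le V$. Then, for any adaptive choice of queries, Algorithm 2 satisfies
$$\mathbb E\Big[\frac1K\sum_{j\le\tau}\|\hat y_j-y_j\|^2\Big]\le V\Big[\varepsilon+18\Lambda\Big(\frac{MR}{gT\sqrt V}+M\sqrt{\frac KT}\Big)\Big].$$

The agent may know $F$, the arbiter's algorithm and the entire past. For $V=M$ we always have $\tau=M$. This choice leads to our main result.

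**Theorem 4.4 (Optimal leakage).** Let $2\sqrt{KT\log K}\le R\le c_0T/\sqrt{\log K}$, and put $N^*=\min\{\sqrt{KT},\,KT^2/R^2\}$. Then
$$\frac{c_1N^*}{\log K}\le\mathrm{Leak}^*(K,T,R)\le CN^*\log^2T.$$
The lower bound is constructive. From the choices of any agent with regret at most $R$, Algorithm 2 reconstructs a withheld record with $\Omega(N^*/\log K)$ binary features, and the expected fraction of wrong features is at most $1\%$.

**Remark 4.5.** The arbiter needs to intervene only rarely. Suppose that it uses the lottery of Algorithm 2 with probability $\alpha$ in each round, and otherwise returns a model that does not depend on the current choice. This multiplies $\lambda$ in (2) by $\alpha$, so Theorem 4.3 holds with $R/\alpha$ in place of $R$. For $R=\tilde O(\sqrt{KT})$, a fraction $\alpha=\tilde O((K/T)^{1/4})$ of the rounds still yields $\tilde\Omega(\sqrt{KT})$ bits.

We next use the answers for optimization, through random finite differences (cf. Nesterov & Spokoiny, 2017).

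**Theorem 4.6 (Convergence).** Let Assumptions 2.3 and 2.4 hold, where $F:\mathbb R^d\to[0,1]$ has a $\beta$-Lipschitz gradient and $d\ge2$. Put $\bar R=(R/g+\sqrt{KT})\sqrt{\log K}$. There is an arbiter that observes only $s_1,\dots,s_T$ and, against every agent with regret at most $R$, outputs $\hat\theta$ such that with probability at least $0.9$,
$$\|\nabla F(\hat\theta)\|^2\le C\beta\,\big(d\bar R/T\big)^{2/3}.$$

**Remark 4.7.** For fixed $K$ and $g$ and for $R=\tilde O(\sqrt T)$, the bound is $\tilde O(\beta d^{2/3}T^{-1/3})$. The bound of Vijayan & Low is $O(T^{-2/5})$ plus a term that does not vanish with $T$, and it assumes that the weighted shared data give unbiased gradients. Theorem 4.6 has a slower exponent, but it has no such term and does not use the shared data.

Finally, a polynomial rate survives when the score depends on the partition. By Proposition 4.2, the next result applies to the two-partition agent (1), including fine-tuning and validation on the partition that it did not share.

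**Theorem 4.8 (Partition-dependent scores).** Let $K=2$ and $d\ge2$. Suppose that, given the past, $\theta$ has expected score $F(\theta,s)\in[0,1]$ when $s$ is shared. Let each $F(\cdot,s)$ have a $\beta$-Lipschitz gradient on $\mathbb R^d$, and let $\min_sF(\theta^-,s)-\max_sF(\theta^+,s)\ge g>0$. Put $\bar F=\frac12(F(\cdot,1)+F(\cdot,2))$. There is an arbiter that observes only $s_1,\dots,s_T$ and, against every agent with regret at most $R$, outputs $\hat\theta$ with
$$\mathbb E\|\nabla\bar F(\hat\theta)\|^2\le\frac{C\beta d}{g^2}\Big[\Big(\frac R{gT}\Big)^{1/3}+T^{-1/7}\Big].$$

## 5. Conclusion and Future work

An agent that learns what to share cannot keep its evaluation private. At near-optimal regret, it can be made to reveal about $\sqrt{KT}$ bits, and a suitable algorithm reveals no more. The same feedback loop lets an arbiter optimize an objective defined by data that it never receives.

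Three questions remain open. The bounds in Theorem 4.4 differ by logarithmic factors. We do not know whether the rates in Theorems 4.6 and 4.8 are optimal. Finally, probing often returns reference models, and it would be useful to determine the least loss in model quality needed to learn a given number of bits.

## A. Proofs

### A.1. Agents

The proof of Theorem 4.1 uses two lemmas.

**Lemma A.1.** Suppose that the agent draws $s_t\sim p_t$, and that a separate sequence $\xi$ of its coins divides the rounds into $n_\xi$ segments. Let $p'_t$ be a distribution with full support that is determined before $s_t$ is drawn and is constant on each segment. Then
$$I(X;s_{1:T}\mid U)\le\mathbb E[n_\xi]\,K\log(T+1)+\mathbb E\sum_t\mathrm{KL}(p_t\|p'_t).$$

*Proof.* Define a law $Q_\xi$ on action sequences as follows. Independently on each segment, choose a vector of action counts uniformly, and then choose a uniform sequence with these counts. There are at most $(T+1)^K$ count vectors. Any i.i.d. law gives a sequence probability at most the reciprocal of the number of sequences with the same counts. Hence, on every sample path,
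$$Q_\xi(s_{1:T})\ge(T+1)^{-Kn_\xi}\prod_tp'_t(s_t).$$
Now
$$\begin{aligned}I(X;s_{1:T}\mid U)&\overset{(a)}\le H(s_{1:T}\mid U,\xi)-H(s_{1:T}\mid X,U,\xi)\\&\overset{(b)}\le-\mathbb E\log Q_\xi(s_{1:T})+\mathbb E\sum_t\log p_t(s_t).\end{aligned}$$
Step $(a)$ holds because $\xi$ is independent of $(X,U)$. Step $(b)$ bounds the first entropy by a cross-entropy. For the second entropy, it uses the chain rule and the fact that $s_t$ has law $p_t$ given $X,U,\xi$ and the entire past. The two displays give the claim. ∎

Let $\mathrm{Hel}(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$, which is at most $2$. The next inequality is standard up to its constant (cf. Birgé & Massart, 1998).

**Lemma A.2.** If $p(s)\le Bp'(s)$ for all $s$, then $\mathrm{KL}(p\|p')\le(3+\log B)\,\mathrm{Hel}(p,p')$.

*Proof.* We have $\mathrm{KL}(p\|p')=\sum_sp'(s)\phi(\sqrt{p(s)/p'(s)})$, where $\phi(v)=2v^2\log v-v^2+1$. For $v\le1$, the bound $\log v\le v-1$ gives $\phi(v)\le(2v+1)(v-1)^2\le3(v-1)^2$. For $v\ge1$, the bound $2\log v\le v-1/v$ gives
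$$\phi(v)-2(v-1)^2\log v=2(2v-1)\log v-v^2+1\le(1+1/v)(v-1)^2.$$
Since $2\log v\le\log B$, summing over $s$ proves the claim. ∎

#### Proof [Theorem 4.1]

*Regret.* The restarts divide time into stages $0,\dots,n$, of which the last may be empty. Stage $k$ has step size $b_k=b_02^{-k}$. Let $\Gamma_k$ be its final counter value before any reset, so that $\Gamma_k\ge4\log K$ for $k<n$. Convexity of $\Phi$ gives $D_t\ge0$, and hence $\Gamma_n\ge0$.

Within a stage, the potential $\Phi(\nu)+\Phi(\bar\nu)$ starts at $2\log K$. Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, an update of $\nu$ changes it by at most $-b_k\ell_t(s_t)+\frac12b_k^2\langle p_t,\hat\ell_t^2\rangle$. An averaging step lowers it by $D_t$ and preserves $\nu+\bar\nu$. At the end of the stage, the potential is at least $\nu(s)+\bar\nu(s)=-b_k\sum_t\hat\ell_t(s)$. Therefore, with sums over stage $k$,
$$\sum_t\big(\ell_t(s_t)-\hat\ell_t(s)\big)\le\frac{2\log K-\Gamma_k}{b_k}+\frac{b_0}2\sum_t\langle p_t,\hat\ell_t^2\rangle.\tag{3}$$
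The first terms on the right add up to at most
$$\frac{2\log K}{b_0}\Big(2^n-\sum_{k<n}2^k\Big)=\frac{2\log K}{b_0}.$$
Also $\mathbb E\hat\ell_t=\mathbb E\ell_t$ and $\mathbb E\langle p_t,\hat\ell_t^2\rangle\le K$. The regret is thus at most $2\log K/b_0+b_0KT/2=2\sqrt{KT\log K}$.

*Number of stages.* Sum (3) over $k<n$ only, use $\ell_t,\hat\ell_t\ge0$, and take expectations. This gives
$$\sqrt{KT\log K}\,(\mathbb E2^n-1)\le T+\sqrt{KT\log K}.$$
Hence $\mathbb E2^n\le2+\sqrt T\le T$. By Jensen's inequality, $\mathbb En\le\log_2T$.

*Leakage.* Let $\bar p_t=\pi_{\bar\nu}$ at the start of round $t$. For the parameters that define $D_t$,
$$D_t=-2\log\sum_s\sqrt{\pi_\nu(s)\pi_{\bar\nu}(s)}\ge\mathrm{Hel}(\pi_\nu,\pi_{\bar\nu}).$$
The two policies coincide initially and after each averaging step. Hence $\mathrm{Hel}(p_{t+1},\bar p_{t+1})\le\min\{D_t,2\}$, and
$$\mathbb E\sum_t\mathrm{Hel}(p_t,\bar p_t)\overset{(a)}\le\frac1\gamma\,\mathbb E\sum_t\xi_t\min\{D_t,2\}\overset{(b)}\le\frac{(4\log K+2)(1+\log_2T)}\gamma.$$
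Step $(a)$ uses the independence of $\xi_t$ and $D_t$. Step $(b)$ holds because each stage contributes at most $4\log K+2$.

Put $p'_t(s)=(1-1/T)\bar p_t(s)+1/(KT)$. This distribution is constant between averaging steps, and convexity gives $\mathrm{Hel}(p_t,p'_t)\le\mathrm{Hel}(p_t,\bar p_t)+2/T$. By Lemmas A.1 and A.2, the leakage is at most
$$(1+\gamma T)K\log(T+1)+(3+\log KT)\Big[2+\frac{(4\log K+2)(1+\log_2T)}\gamma\Big].$$
For our choice of $\gamma$ and $K\le T$, this is $O(\sqrt{KT\log K}\log^{3/2}T)$.

*Larger regret.* Let $B=\lfloor R^2/(4T\log K)\rfloor$, so that $K\le B\le T$. The agent keeps $p=\pi_\nu$ fixed during each batch of $B$ rounds and draws a fresh action in every round. After the batch, it subtracts $b\hat G$ from $\nu$, where $\hat G$ is the sum of the estimates $\hat\ell_t$ in the batch.

Expanding the square shows that $\mathbb E\langle p,\hat G^2\rangle\le mK+m^2\le2mB$ for a batch of length $m\le B$. The potential argument above, applied to $\Phi(\nu)$ alone, bounds the regret by $\log K/b+bTB$. For the best $b$, this equals $2\sqrt{TB\log K}\le R$. Lemma A.1 with $p'_t=p_t$ bounds the leakage by $\lceil T/B\rceil K\log(T+1)$, as required. ∎

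#### Proof [Proposition 4.2]

Let $x=\nu(1)-\nu(2)$ and $p=\pi_\nu(1)=1/(1+e^{-x})$. The increment $\zeta$ of $x$ is $-2b\ell_t(1)(1-p)$ if $s_t=1$, and $2b\ell_t(2)p$ otherwise. Given the past and $\ell_t$,
$$\mathbb E\zeta=2bp(1-p)(\ell_t(2)-\ell_t(1)),\qquad\mathbb E\zeta^2\le4b^2p(1-p),\qquad|\zeta|\le1.$$

*Regret.* We use exponential potentials, as Baudry et al. (2025) do for stochastic scores. Let $\psi(x)=x-e^{-x}$. From $e^{v}\le1+v+v^2$ for $|v|\le1$, we obtain
$$\mathbb E\psi(x+\zeta)-\psi(x)\ge2b(1-p)(\ell_t(2)-\ell_t(1))-4b^2,\qquad\mathbb Ee^{x+\zeta}-e^x\le4b.$$
The second inequality and Jensen's inequality give $\mathbb E\psi(x_{T+1})\le\mathbb Ex_{T+1}\le\log(1+4\sqrt T)$. Summing the first then bounds $2b$ times the regret against action 1 by $5+\log(1+4\sqrt T)$. Action 2 is symmetric.

*Leakage.* Let $T$ be large, $L=\lceil10(T\log T)^{1/3}\rceil$ and $N=\lfloor T/(5L)\rfloor$. Let $X$ be uniform on $\{0,1\}^N$. Cycle $k\le N$ starts with a value $x\in[0,2b]$ known to the arbiter, and has three phases. Throughout, $|x|\le2bL=o(1)$, so $p\in[0.49,0.51]$.

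1. For $L$ rounds, the scores are $(X_k,0)$. If $X_k=0$, then $p\ge1/2$ afterwards. If $X_k=1$, Azuma's inequality shows that action 1 is played at least $0.4L$ times, except with probability $e^{-\Omega(L)}$. Then $-1.02bL\le x\le-bL/3$, and so $p\le1/2-bL/15$.
2. For $L$ rounds, the scores are $(0,0)$, so $p$ stays fixed. The arbiter compares the frequency of action 1 with $1/2-bL/30$. By Hoeffding's inequality, this identifies $X_k$ except with probability $e^{-L^3/(450T)}\le T^{-2}$. Knowing $X_k$ and the actions, the arbiter computes $x$.
3. For $3L$ rounds, the scores are $(0,1)$ while $x<0$, and $(0,0)$ afterwards. Except with probability $e^{-\Omega(L)}$, action 2 is played at least $1.2L$ times. Each such play raises a negative $x$ by at least $0.98b$, so $x$ returns to $[0,2b]$.

By a union bound, all $N$ bits are recovered with probability $1-o(1)$. Fano's inequality gives leakage $\Omega(N)$. ∎

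### A.2. Arbiter

We use the standard bound for projected gradient descent (Zinkevich, 2003). If $a_{t+1}$ is obtained from $a_t-\eta G_t$ by projection onto a closed convex set containing $a$, then
$$\sum_t\langle G_t,a_t-a\rangle\le\frac{\|a_1-a\|^2}{2\eta}+\frac\eta2\sum_t\|G_t\|^2.\tag{4}$$
The set may vary with $t$, and may be the whole space.

For $u\in\mathcal P$, define
$$\mathrm{Reg}(u)=\sum_{j\le\tau}\sum_{t=1}^L\langle x_{j,t}-u,\ z_j-c_{j,t}\rangle.$$
By (2), $\lambda\,\mathrm{Reg}(\mathbf 1_s)$ is the regret against $s$ in the first $\tau$ blocks, measured in expected scores. The next two lemmas bound $\mathrm{Reg}$ from below and from above, under the hypotheses of Theorem 4.3.

**Lemma A.3.** On every sample path and for every $u\in\mathcal P$,
$$\mathrm{Reg}(u)\ge W\sum_{j\le\tau}\big(\|\hat y_j-y_j\|^2-\|z_j\|^2\big)+L\sum_{j\le\tau}\langle q_{j,1}-u,z_j\rangle-\frac{\|u-q_{1,1}\|^2}{2\kappa}-3\sqrt{KVT}.$$

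*Proof.* We bound the three terms in
$$\langle x-u,z-c\rangle=\langle x-q,z-c\rangle+\langle u-q,c\rangle+\langle q-u,z\rangle.$$

For the first term, note that $z_j\in[-r,r]^K$ for $j\le\tau$. Since $q_{j,1}\in\mathcal P$ and $\|c_{j,t}\|\le\sqrt{KV}$,
$$\|x_{j,t}-q_{j,t}+w_tc_{j,t}\|\le\sqrt2+\kappa L\sqrt{KV}\le2.$$
Applying (4) to the bonuses in block $j$, with $a=z_j$, gives
$$\sum_t\langle x_{j,t}-q_{j,t},z_j-c_{j,t}\rangle\ge\sum_tw_t\langle c_{j,t},c_{j,t}-z_j\rangle-\frac{\|z_j\|^2}{2\eta}-2\eta L.\tag{5}$$
Over $j\le\tau$, the subtracted terms total at most $KV/(2\eta)+2\eta T=2\sqrt{KVT}$.

For the second term, apply (4) to the targets across all these blocks, with $a=u$:
$$\sum_{j\le\tau}\sum_t\langle u-q_{j,t},c_{j,t}\rangle\ge-\frac{\|u-q_{1,1}\|^2}{2\kappa}-\frac{\kappa MLKV}2.\tag{6}$$
Here $\kappa MLKV/2=M\sqrt V/(2\Lambda)\le\sqrt{KVT}$, because $M\le\sqrt T$.

For the third term, the update of the target gives
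$$\sum_t\langle q_{j,t}-u,z_j\rangle=L\langle q_{j,1}-u,z_j\rangle-\sum_tw_t\langle c_{j,t},z_j\rangle.\tag{7}$$

The weighted sums in (5) and (7) add up to $\sum_tw_t\|c_{j,t}-z_j\|^2-W\|z_j\|^2$. By Jensen's inequality, $\sum_tw_t\|c_{j,t}-z_j\|^2\ge W\|\hat y_j-y_j\|^2$. Adding the three bounds completes the proof. ∎

We now choose a random comparator. Let $\mathcal G_j$ be the history after query $j$ is chosen and before $\sigma_j$ is drawn. Then $\{j\le\tau\}\in\mathcal G_j$, and $\mathbb E[z_j\mid\mathcal G_j]=0$ because $y_j$ is centered.

Let $\chi_j=1$ if $j\le\tau$ and $\|z_1+\dots+z_i\|_\infty\le(\Lambda-2)\sqrt V$ for all $i<j$. Otherwise, let $\chi_j=0$. This indicator is $\mathcal G_j$-measurable and nonincreasing in $j$. Define
$$u_j=q_{1,1}-\kappa L\sum_{i\le j}\chi_iz_i.$$
The sum has $\ell_\infty$-norm at most $(\Lambda-1)\sqrt V$, and its coordinates add up to zero. Hence $(u_j)$ is a martingale in $\mathcal P$ with strictly positive coordinates.

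**Lemma A.4.** $\mathbb E\,\mathrm{Reg}(u_M)\le R/\lambda$.

*Proof.* Fix $s\in S$. Consider the environment that knows $F$ and imitates the arbiter, with two changes. In each block $j\le\tau$, it draws a permutation with probability $u_j(s)/(K!\,u_{j-1}(s))$, where $u_j$ is evaluated at that permutation. These probabilities add up to one by the martingale property. After block $\tau$, it sets all scores to zero. Both changes use only information available at the start of the block.

The law of the history through block $\tau$ in this environment has density $u_M(s)/u_0(s)=Ku_M(s)$ with respect to the original law. Definition 2.1 and (2) therefore give
$$\lambda\,\mathbb E\big[Ku_M(s)\,\mathrm{Reg}(\mathbf 1_s)\big]\le R.$$
Averaging over $s$ proves the claim, since $\mathrm{Reg}$ is affine. ∎

#### Proof [Theorem 4.3]

Let $Q=\mathbb E\sum_j\chi_j\|z_j\|^2$. The vector $q_{j,1}$ is $\mathcal G_j$-measurable, and martingale differences are orthogonal. Hence
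$$\mathbb E\sum_{j\le\tau}\langle q_{j,1}-u_M,z_j\rangle=\kappa LQ,\qquad\mathbb E\|u_M-q_{1,1}\|^2=\kappa^2L^2Q.\tag{8}$$

For each $s\in S$ and $a\in\mathbb R$, Hoeffding's lemma shows that
$$\exp\Big(\sum_{i\le\min\{j,\tau\}}\big(az_i(s)-\tfrac12a^2\|y_i\|_\infty^2\big)\Big)$$
is a supermartingale in $j$. Take $a=\pm(\Lambda-2)/\sqrt V$, and apply the maximal inequality and a union bound. The probability that $\chi_j=0$ for some $j\le\tau$ is then at most $2Ke^{-(\Lambda-2)^2/2}=\varepsilon$. Since $\sum_{j\le\tau}\|z_j\|^2\le KV$, we obtain
$$\mathbb E\sum_{j\le\tau}\|z_j\|^2\le Q+\varepsilon KV.\tag{9}$$

Write $\mathrm{Err}=\mathbb E\sum_{j\le\tau}\|\hat y_j-y_j\|^2$. Then
$$\begin{aligned}\frac{3R}g&\overset{(a)}\ge\mathbb E\,\mathrm{Reg}(u_M)\\&\overset{(b)}\ge W(\mathrm{Err}-Q-\varepsilon KV)+\frac{\kappa L^2}2Q-3\sqrt{KVT}\\&\overset{(c)}\ge W(\mathrm{Err}-\varepsilon KV)-3\sqrt{KVT}.\end{aligned}$$
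Step $(a)$ is Lemma A.4 with $1/\lambda\le3/g$. Step $(b)$ combines Lemma A.3 with (8) and (9). Step $(c)$ uses $W=\kappa L(L-1)/2$.

Finally, $T/M\ge2$ implies $L-1\ge T/(3M)$, and so $KW\ge T/(6\Lambda M\sqrt V)$. Rearranging gives the theorem. ∎

#### Proof [Theorem 4.4]

The upper bound follows from Theorem 4.1. For the lower bound, let $\varepsilon=1/7200$, so that $\Lambda=O(\sqrt{\log K})$. Set
$$M=\Big\lfloor c_2\min\Big\{\sqrt{\frac T{K\log K}},\ \frac{T^2}{R^2\log K}\Big\}\Big\rfloor,\qquad V=M,\qquad N=M\Big\lfloor\frac K2\Big\rfloor.$$
Choose $c_2\le1$ so small that $18\Lambda(R\sqrt M/T+M\sqrt{K/T})\le2\varepsilon$. Then choose $c_0$ so small that $M\ge1$ throughout the stated range of $R$. It follows that $N=\Omega(N^*/\log K)$.

Let the agent score a classifier by its error on one withheld record with features $X\in\{0,1\}^N$ and label $0$. The constant classifiers $0$ and $1$ serve as $\theta^+$ and $\theta^-$, with $g=1$. The classifier that outputs feature $k$ has score $X_k$.

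Each query lists $\lfloor K/2\rfloor$ new feature classifiers and fills its other positions with $\theta^+$. Pair each feature classifier with its own copy of $\theta^+$. Guess $X_k=1$ if the difference of the two estimates exceeds $1/2$.

A wrong guess contributes at least $1/8$ to $\sum_j\|\hat y_j-y_j\|^2$. By Theorem 4.3, for every $X$ the expected number of wrong guesses is at most
$$8\cdot3\varepsilon KM\le72\varepsilon N=0.01N.$$

Now let $X$ be uniform, and let $U$ be the arbiter's coins. The guesses are functions of $U$ and $s_{1:T}$. Let $h_2$ denote the binary entropy in bits. Fano's inequality for each bit and the concavity of $h_2$ show that $I(X;s_{1:T}\mid U)$ is at least $N(1-h_2(0.01))\ge0.9N$ bits. ∎

The two convergence proofs share the following lemma.

**Lemma A.5.** Let $f:\mathbb R^d\to[0,1]$ have a $\beta$-Lipschitz gradient, with $d\ge2$. Put $\omega=d/M$ and $\delta=\sqrt{\omega/\beta}$. For $j\le M$, draw a fresh uniform unit vector $v_j$, obtain any real number $\hat\Delta_j$, and set $\theta_{j+1}=\theta_j-\hat\Delta_jv_j/(2\beta\delta)$. Define
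$$\Delta_j=f(\theta_j+\delta v_j)-f(\theta_j-\delta v_j),\qquad h_j=2\delta\langle\nabla f(\theta_j),v_j\rangle,\qquad e_j=\Delta_j-h_j.$$
Then $\|\nabla f\|^2\le2\beta$ everywhere, $\max\{\Delta_j^2,h_j^2\}\le8\omega$, and $\mathbb E\sum_{j\le M}e_j^2\le8\omega$. Moreover, for every $n\le M$,
$$\sum_{j\le n}h_j^2\le8\omega+2\sum_{j\le n}(\hat\Delta_j-\Delta_j)^2+2\sum_{j\le n}e_j^2.\tag{10}$$

*Proof.* A gradient step of size $1/\beta$ lowers $f$ by at least $\|\nabla f\|^2/(2\beta)$. Since $f$ takes values in $[0,1]$, the first two claims follow.

As a function of $v_j$, the error $e_j$ is odd, and its gradient has norm at most $2\beta\delta^2=2\omega$. The Poincaré inequality on the unit sphere states that $\mathrm{Var}(e)\le\mathbb E\|\nabla e\|^2/(d-1)$. Hence $\mathbb Ee_j^2\le8\omega^2/d=8\omega/M$.

Finally, smoothness gives $8\omega\,(f(\theta_{j+1})-f(\theta_j))\le(\hat\Delta_j-h_j)^2-h_j^2$. Summing over $j\le n$ yields (10). ∎

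#### Proof [Theorem 4.6]

Let $M=\lfloor c_2d^{1/3}(T/\bar R)^{2/3}\rfloor$ for a small constant $c_2$. If $M<d$, every point satisfies the claim, because $\|\nabla F\|^2\le2\beta\le2\beta d/(M+1)$. So assume that $M\ge d$.

Run the iteration of Lemma A.5 with $f=F$. Obtain the estimates from Algorithm 2 with $V=3000\omega$ and $\varepsilon=1/2400$. Query $j$ contains $\lfloor K/2\rfloor$ copies of $\theta_j+\delta v_j$ and $\lceil K/2\rceil$ copies of $\theta_j-\delta v_j$. Let $\hat\Delta_j$ be the difference between the averages of $\hat y_j$ over the two groups. Then
$$\tfrac12|\Delta_j|\le\|y_j\|_\infty\le|\Delta_j|,\qquad(\hat\Delta_j-\Delta_j)^2\le\frac5K\|\hat y_j-y_j\|^2,$$
where the last bound follows from the Cauchy–Schwarz inequality. Since $M\ge d$,
$$\Lambda\Big(\frac{MR}{gT\sqrt V}+M\sqrt{\frac KT}\Big)=O\Big(\frac{M^{3/2}\bar R}{T\sqrt d}\Big)=O(c_2^{3/2}).$$
For small $c_2$ we therefore have $M\le\sqrt T$, and Theorem 4.3 gives $\mathbb E\sum_{j\le\tau}(\hat\Delta_j-\Delta_j)^2\le V/240$.

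By Markov's inequality, with probability at least $1-2/30$ we have both
$$\sum_{j\le\tau}(\hat\Delta_j-\Delta_j)^2\le V/8\qquad\text{and}\qquad\sum_{j\le M}e_j^2\le240\omega.$$
On this event, $\tau=M$. Indeed, if $\tau<M$, then $\Delta_j^2\le2h_j^2+2e_j^2$ and (10) would give
$$\sum_{j\le\tau+1}\|y_j\|_\infty^2\le8\omega+16\omega+\frac V2+1440\omega\le V,$$
contrary to the definition of $\tau$.

Let $n=\min\{\tau+1,M\}$. The event $\{j\le n\}$ is determined before $v_j$ is drawn, and $\sum_{j\le\tau}\Delta_j^2\le4V$. Therefore
$$\mathbb E\sum_{j\le n}\|\nabla F(\theta_j)\|^2=\frac{d\beta}{4\omega}\,\mathbb E\sum_{j\le n}h_j^2\le\frac{d\beta}{4\omega}(8V+24\omega)=O(d\beta).$$

Output $\hat\theta=\theta_J$, with $J$ uniform on $\{1,\dots,M\}$. By Markov's inequality, the probability that $J\le n$ and $\|\nabla F(\theta_J)\|^2>Cd\beta/M$ is at most $1/30$. The total failure probability is thus at most $0.1$. Substituting the value of $M$ proves the theorem. ∎

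#### Proof [Theorem 4.8]

Let $M=\lfloor\min\{(gT/R)^{1/3},T^{1/7}\}\rfloor$. If $M=0$, the claim follows from $\|\nabla\bar F\|^2\le2\beta$. Otherwise, use $2M$ blocks of $L=\lfloor T/(2M)\rfloor$ rounds and a scalar bonus $c\in[-1,1]$.

In block $j$, the arbiter prepares the query pair $(\theta_{j,1},\theta_{j,2})$ with probability $\lambda=g/(2+g)$. It prepares $(\theta^\pm,\theta^\mp)$ with probability $(1-\lambda)(1\pm c)/2$. Define $A$ and $G$ by
$$A-G=F(\theta^+,1)-F(\theta^-,2),\qquad A+G=F(\theta^-,1)-F(\theta^+,2).$$
Then $g\le G\le1$ and $|A|\le G-g$. The expected score of partition 1 minus that of partition 2 is $(1-\lambda)G(z_j-c)$, where
$$z_j=\frac1G\Big[A+\frac g2\big(F(\theta_{j,1},1)-F(\theta_{j,2},2)\big)\Big]\in[-1,1].$$

Let $x_{j,t}=1/2$ if partition 1 is chosen, and $x_{j,t}=-1/2$ otherwise. With $w=1/(16M)$ and $c_{j,1}=0$, update
$$c_{j,t+1}=\mathrm{clip}_{[-1,1]}\big(c_{j,t}-(x_{j,t}+wc_{j,t})/\sqrt L\big).$$
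Put $Z_n=\sum_{j\le n}\sum_t(z_j-c_{j,t})$. By (4),
$$\sum_tx_{j,t}(z_j-c_{j,t})\ge w\sum_t(c_{j,t}-z_j)^2-wz_j(Z_j-Z_{j-1})-\sqrt L.\tag{11}$$

Consider any randomized stopping rule that knows $F$ and decides whether to start each block after seeing its query. Let $\tau$ now denote the number of blocks that it starts. An environment may set all later scores to zero. Since $(1-\lambda)G\ge2g/3$, the regret bounds against the two actions give
$$\mathbb E\sum_{j\le\tau}\sum_tx_{j,t}(z_j-c_{j,t})+\tfrac12|\mathbb EZ_\tau|\le\frac{3R}{2g}.\tag{12}$$

Let $Z^*$ be the supremum of $|\mathbb EZ_\tau|$ over these rules, which is finite. Let $a\in[-1,1]$ be known at the start of block $j$. Then
$$|\mathbb E\,a(Z_j-Z_{j-1})|\le2Z^*.$$
To see this, subtract the values of two rules that run $j-1$ blocks and then run one final block with probability $\max\{a,0\}$ and $\max\{-a,0\}$, respectively.

Use this bound with $a=z_j\mathbf 1\{j\le\tau\}$, and combine (11) with (12). Writing $R'=3R/(2g)+2M\sqrt L$, we obtain
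$$\tfrac12|\mathbb EZ_\tau|+w\,\mathbb E\sum_{j\le\tau}\sum_t(c_{j,t}-z_j)^2\le R'+\tfrac14Z^*.$$
Taking the supremum over rules gives $Z^*\le4R'$. Taking $\tau=2M$ then shows that the block averages $\bar c_j$ of the bonuses satisfy
$$\mathbb E\sum_{j\le2M}(\bar c_j-z_j)^2\le\frac{2R'}{wL}=O\Big(\frac{M^2(R/g+\sqrt{MT})}T\Big)=O(1/M).$$

Finally, apply Lemma A.5 to $f=(g/G)\bar F$. Iteration $i$ uses two blocks, with queries $(\theta_i+\delta v_i,\theta_i-\delta v_i)$ and $(\theta_i-\delta v_i,\theta_i+\delta v_i)$. Then $\Delta_i=z_{2i-1}-z_{2i}$, and the arbiter takes $\hat\Delta_i=\bar c_{2i-1}-\bar c_{2i}$.

Inequality (10) gives $\mathbb E\sum_{i\le M}h_i^2=O(\omega)$. A uniformly chosen iterate $\hat\theta$ therefore satisfies $\mathbb E\|\nabla f(\hat\theta)\|^2=O(d\beta/M)$. Since $\|\nabla\bar F\|\le\|\nabla f\|/g$, the theorem follows. ∎
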